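# Loss Equivalence for Detached Objectives in Supervised Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many objectives for Supervised Fine-Tuning (SFT) detach part of their computation from the gradient, so it is unclear what they minimize. Klypa and Cherednichenko proved that one of them, GEM, has the gradient of temperature-scaled Cross-Entropy. We strengthen this identity to a necessary and sufficient condition, covering every objective built from a smooth positive token weight and a smooth positive distribution over competing tokens. With at least four tokens, an equivalent loss exists exactly when the distribution is the gradient of a potential and the weight depends only on the gap between that potential and the target logit. When the condition fails and the weights are bounded, training can approximate any smooth dynamics. We determine exactly when this already happens on log-linear models. In particular, the Tempered Focal (TOFU) objective has no equivalent loss, and it can make a linear output head cycle forever on a dataset where GEM converges.

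## 1 Introduction

Large Language Models (LLMs) are adapted to instructions by SFT, usually with the Cross-Entropy (CE) loss. Concerns about diversity and forgetting have led to several replacements for CE. GEM (Li et al., 2025) changes which competing tokens are pushed down. DEFT (Wang et al., 2026) changes the weight of each training token. TOFU (Klypa & Cherednichenko, 2026) changes both. All three compute a quantity from the current model and treat it as a constant during backpropagation. The resulting update need not be the gradient of any function.

For GEM, Klypa & Cherednichenko (2026, Theorem 3.1) showed that the update is the gradient of temperature-scaled CE. Related results start from a loss and compute its update. These include the gradient formula for Fenchel–Young losses (Blondel et al., 2020), the gated form of losses depending on the target probability (Wang et al., 2026), and the target distribution induced by a loss (Xie et al., 2026). In the other direction, particular detached updates are known not to be gradients, for example in temporal-difference learning (Barnard, 1993) and flow-map learning (Goldstein et al., 2026). We know of no earlier classification for SFT objectives.

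In this work, we find the full extent of the GEM equivalence and describe training beyond it. We prove the following.

1. We characterize all smooth weighted GEM-type objectives that have an equivalent loss, and we give that loss. The characterization holds for four or more tokens and fails for three.
2. We list all analytic replacements for temperature scaling that preserve the equivalence.
3. We show that a bounded smooth update with no equivalent loss can approximate every vector field on quadratic models. We give an exact criterion for log-linear models.
4. We show that TOFU and DEFT can cycle when only a linear output head is trained, including under stochastic gradient descent.

## 2 Theoretical Preliminaries and Backgrounds

**Large Language Models.** Let the vocabulary be $\{1,\dots,K\}$, with basis vectors $e_y\in\mathbb R^K$. At a given context, the model maps parameters $\theta\in\mathbb R^d$ smoothly to logits $z(\theta)\in\mathbb R^K$. Smooth always means $C^\infty$. We write
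$$p=\operatorname{softmax}(z),\qquad p^\beta=\operatorname{softmax}(z/\beta),\qquad \beta\in(0,1),$$
and $\operatorname{sg}[\cdot]$ for a detached quantity.

**Supervised Fine-Tuning.** An *example* is a logit map $z(\cdot)$ with a target token $y$. A *dataset* is a finite list of examples, with repetitions allowed. We use three model classes:

- *Quadratic models:* the logits are polynomials of degree at most two in $\theta$.
- *Log-linear models:* $z=b+A\theta$, where the frozen logits $b$ and the feature matrix $A$ depend on the example.
- *Linear heads:* $z=b+h\theta$ with $\theta\in\mathbb R^K$, where $b$ and the scalar feature $h$ depend on the example.

**GEM by Li et al. (2025).** GEM raises the target token and lowers its competitors according to a sharpened version of the model's prediction.

**Definition 2.1 (GEM loss).** For a target distribution $q$,
$$\mathcal L_{\rm GEM}=-\mathbb E_q\log p+\mathbb E_{\operatorname{sg}[p^\beta]}\log p .$$

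The theorem of Klypa & Cherednichenko (2026) states that
$$\nabla_\theta\mathcal L_{\rm GEM}=\nabla_\theta\big(-\beta\,\mathbb E_q\log p^\beta\big).\tag{1}$$

**TOFU by Klypa & Cherednichenko (2026).** TOFU multiplies this update by the gradient weight of Focal Loss (Lin et al., 2017),
$$g(s)=(1-s)^\gamma-\gamma s(1-s)^{\gamma-1}\log s,\qquad\gamma>0 .$$

**Definition 2.2 (TOFU loss).** For a target token $y$, $\ \mathcal L_{\rm TOFU}=-\operatorname{sg}[g(p_y)]\,\beta\log p^\beta_y$.

**DEFT by Wang et al. (2026).** DEFT adapts its weight to the concentration of the whole prediction.

**Definition 2.3 (DEFT loss).** For a target token $y$, $\ \mathcal L_{\rm DEFT}=(1-(p_y)^{\alpha})/\alpha$, where $\alpha=\operatorname{sg}[\|p\|_2^2]$.

## 3 Proposed Characterization

These objectives differ in two choices: the weight of an example and the distribution of the tokens it pushes down. We leave both free.

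**Definition 3.1 (Detached objective).** Let the *weights* $w_1,\dots,w_K>0$ and the *controller* $\pi$, a probability vector with positive entries, be smooth functions of $p$. Set
$$\mathcal L_{w,\pi}=\mathbb E_{y\sim q}\Big[\operatorname{sg}[w_y]\Big(-\log p_y+\sum_j\operatorname{sg}[\pi_j]\log p_j\Big)\Big].$$

We regard $w_y$ and $\pi$ as functions of $z$. For target $y$, backpropagation returns the logit vector
$$F_y(z)=w_y(z)\,(\pi(z)-e_y)\tag{2}$$
(Proposition A.1). A dataset $\mathcal D$ of $N$ examples has the *training field* and *training flow*
$$G_{\mathcal D}(\theta)=\frac1N\sum_{n=1}^N Dz_n(\theta)^\top F_{y_n}(z_n(\theta)),\qquad \dot\theta=-G_{\mathcal D}(\theta),\tag{3}$$
where $D$ denotes the Jacobian.

**Theorem 3.2 (General loss equivalence).** *Let $K\ge4$. The following are equivalent.*

*(a) For every smooth model and every target $q$, the update $\nabla_\theta\mathcal L_{w,\pi}$ is the gradient of a function of $\theta$.*

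*(b) There are a smooth $\Phi:\mathbb R^K\to\mathbb R$ and smooth functions $f_y$ of one variable such that*
$$\pi=\nabla\Phi,\qquad w_y=f_y'\big(\Phi(z)-z_y\big)\quad\text{for all }y .$$

*When they hold,*
$$\nabla_\theta\mathcal L_{w,\pi}=\nabla_\theta\,\mathbb E_{y\sim q}\,f_y\big(\Phi(z)-z_y\big).\tag{4}$$
*If the weights are bounded, (a) and (b) are also equivalent to:*

*(c) No quadratic model with two parameters has a dataset whose training flow has a nonconstant periodic orbit.*

*For $K=3$, (a) does not imply (b).*

All proofs are in Appendix A. Taking $\Phi=\beta\log\sum_je^{z_j/\beta}$ and $f_y(s)=s$ in (4) recovers (1). The implication (b)⇒(a) is the chain rule, and for convex $\Phi$ and linear $f_y$ it is the Fenchel–Young formula of Blondel et al. (2020). The new content is the converse. Even $K$ freely chosen weight functions cannot compensate for a controller that is not a gradient, and the controller fixes the form of the weights.

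Condition (c) excludes weaker notions of equivalence too. No function decreases strictly along a periodic orbit. So when (b) fails, the update cannot in general be explained as descent on a loss under an adaptive learning rate, a positive definite preconditioner or a reparametrization.

The theorem also shows how special temperature scaling is.

**Corollary 3.3 (Replacements for temperature scaling).** *Let $K\ge4$ and $\pi_j=\rho(p_j)/\sum_k\rho(p_k)$, with $\rho:(0,1)\to(0,\infty)$ real-analytic. Some choice of weights has an equivalent loss if and only if, for some constants $c,C,\alpha$,*
$$\rho(s)=cs+Cs^\alpha\quad(\alpha\ne1)\qquad\text{or}\qquad\rho(s)=cs+Cs\log s\quad(\alpha=1).$$
*For $\alpha\ne0$ and unit weights, the loss is $-\mathbb E_q\log p+\alpha^{-1}\log\sum_j\rho(p_j)$.*

GEM is the case $c=0$, $C=1$, $\alpha=1/\beta$.

We next describe training when no equivalent loss exists. This does not require the form (2).

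**Definition 3.4 (Update rules).** A *rule* is a family of bounded smooth maps $F_y:\mathbb R^K\to\mathbb R^K$, with training field (3). A rule is:

- *conservative* if every $F_y$ is a gradient;
- *indefinite* if $\langle v,DF_y(z)v\rangle$ takes both signs as $y,z,v$ vary;
- *universal* on a model class if every smooth vector field on $\mathbb R^d$ is a limit of fields $-cG_{\mathcal D}$, with $c>0$ and $\mathcal D$ in that class. The limit is uniform on compact sets, together with all derivatives.

The constant $c$ only rescales time.

**Theorem 3.5 (Training without an equivalent loss).** *Let $d\ge2$.*

1. *A rule is universal on quadratic models if and only if it is not conservative.*
2. *A rule is universal on log-linear models if and only if it is indefinite and not conservative.*

Both obstructions are familiar: being a gradient and being monotone are preserved by affine substitution and averaging (for the latter, see Juditsky & Nemirovski, 2019). The theorem says that there are no others. A universality phenomenon of this kind is known for replicator dynamics in games (Andrade et al., 2021). Our proof borrows the extraction of monomials from ridge functions from Leshno et al. (1993). Two further constraints arise here: examples have only positive coefficients, and the same matrix acts on the input and the output of $F_y$.

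## 4 Results

**Existing objectives.** For $\pi=p^\beta$ we have $\Phi-z_y=-\beta\log p_y^\beta$, up to a constant. By Theorem 3.2, a reweighting of GEM has an equivalent loss exactly when $w_y$ is a function of $p^\beta_y$. Likewise, a reweighting of CE has one exactly when $w_y$ is a function of $p_y$.

| Objective | $w_y$ | $\pi$ | Equivalent loss |
|---|---|---|---|
| CE | $1$ | $p$ | yes |
| Focal Loss | $g(p_y)$ | $p$ | yes |
| GEM | $1$ | $p^\beta$ | yes |
| Focal Loss of $p^\beta$ | $g(p^\beta_y)$ | $p^\beta$ | yes |
| TOFU | $g(p_y)$ | $p^\beta$ | no |
| DEFT | $(p_y)^{\lVert p\rVert_2^2}$ | $p$ | no |

**Corollary 4.1.** *Let $K\ge3$ and $d\ge2$. TOFU, for every $\beta\in(0,1)$ and $\gamma>0$, is universal on log-linear models. So is DEFT.*

Klypa & Cherednichenko (2026) remark informally that TOFU has no well-defined statistic as its target. The table locates the obstruction to an equivalent loss: the weight and the controller use different temperatures.

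**Linear heads.** On each example, the TOFU update is a positive multiple of the GEM update. This does not carry over to datasets, even for a very small model. Adding a constant to all coordinates of $\theta$ does not affect a linear head's predictions, so we take $\theta$ in $H=\{\theta:\sum_j\theta_j=0\}$, which training preserves.

**Theorem 4.2 (Cycling of a linear head).** *Let $K\ge3$. Consider TOFU with any $\beta\in(0,1)$ and $\gamma>0$, or DEFT. There are a linear-head dataset, a nonempty open set $U\subset H$, and constants $\eta_0,C>0$ with the following properties.*

1. *The training flow has a nonconstant periodic orbit. Every trajectory starting in $U$ is bounded and does not converge.*
2. *Let $0<\eta_n\le\eta_0$ and $\sum_n\eta_n=\infty$. From any point of $U$, gradient descent with steps $\eta_n$ is bounded and does not converge. The same holds for stochastic gradient descent with independent uniform sampling, with probability at least $1-C\sum_n\eta_n^2$.*
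3. *On the same dataset, the GEM flow converges to one point from every initialization.*

## 5 Discussions

The GEM identity is one instance of (4), and for $K\ge4$ formula (4) accounts for every loss equivalence within Definition 3.1. This gives a design rule for objectives that are meant to minimize a loss: choose a potential, use its gradient as the controller, and let the weight depend only on the resulting gap.

Our negative results concern the worst case. The features and frozen logits are constructed, and we do not bound the dataset size. The results do not conflict with the reported empirical gains of TOFU and DEFT. They show that a convergence guarantee for either method needs assumptions on the data. We have not treated discontinuous weights or adaptive optimizers, and we report no experiments. Whether rotation is significant in practical fine-tuning remains open.

# Appendix

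## A Omitted proofs

**Proposition A.1 (Logit gradients).** *For target $y$, the logit gradient of $\mathcal L_{w,\pi}$ is (2).*

*Proof.* Since $\nabla_z\log p_j=e_j-p$, the gradient is $w_y\big(p-e_y+\sum_j\pi_j(e_j-p)\big)=w_y(\pi-e_y)$. ∎

We use the following notation. Let $\mathcal X$ be the space of smooth vector fields on the parameter space, with the convergence of Definition 3.4. For a rule and a model class, let $\mathcal C$ be the closure of $\{cG_{\mathcal D}:c>0\}$ over all datasets. Repeating examples realizes all rational proportions, so $\mathcal C$ is the closed convex cone generated by the fields of single examples. Universality means $\mathcal C=\mathcal X$.

The set $\mathcal S=\mathcal C\cap(-\mathcal C)$ is a closed linear subspace, and $\mathcal C+\mathcal S\subseteq\mathcal C$. We use two standard facts: polynomials are dense in $C^\infty$, and they are spanned by powers of linear forms. We first prove two lemmas.

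**Lemma A.2 (Ridge monomials).** *Fix a vector $a$. Let $\mathcal P$ be a nonempty family of bounded, smooth, nonconstant functions on $\mathbb R$ such that*
$$h\,\phi(s+h\langle a,\theta\rangle)\,a\in\mathcal C\qquad\text{for all }\phi\in\mathcal P,\ s,h\in\mathbb R .$$
*Suppose that the values $\phi'(s)$ take both signs, or that $\langle a,\theta\rangle a\in\mathcal S$. Then $\langle a,\theta\rangle^ka\in\mathcal S$ for every $k\ge0$.*

*Proof.* Choose $\phi,s$ with $\phi(s)\neq0$, divide by $|h|$, and let $h\to0$ from each side. This gives $a\in\mathcal S$.

Let $k\ge1$ and assume the claim below $k$. For $h>0$, the cone contains
$$\frac{k!}{h^k}\Big(\phi(s+h\langle a,\theta\rangle)-\sum_{j<k}\frac{\phi^{(j)}(s)}{j!}h^j\langle a,\theta\rangle^j\Big)a .$$
By Taylor's formula with integral remainder, this tends in $\mathcal X$ to $\phi^{(k)}(s)\langle a,\theta\rangle^ka$ as $h\downarrow0$. The hypothesis now settles $k=1$.

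For $k\ge2$ it suffices to show that $\phi^{(k)}$ takes both signs. Otherwise, for each $h>0$, the finite difference $\Delta_h^{k-2}\phi$ is convex or concave, because its second derivative is an integral of translates of $\phi^{(k)}$. It is also bounded, hence constant. Dividing by $h^{k-2}$ and letting $h\downarrow0$ shows that $\phi^{(k-2)}$ is constant. Then $\phi$ is a bounded polynomial, hence constant, a contradiction. ∎

For $\theta=(x,\xi)\in\mathbb R^2\times\mathbb R^m$ with $m\ge0$, let $J$ be rotation of the plane by $\pi/2$, and put
$$X_0(x,\xi)=\big((1-|x|^2)x+Jx,\ -\xi\big),\qquad\mathcal T=\{\tfrac12\le|x|\le\tfrac32,\ |\xi|\le1\}.$$

**Lemma A.3 (Persistent rotation).** *Let $Y$ be smooth, with $|Y-X_0|\le1/8$ on $\{|\theta|\le3\}$.*

1. *The flow $\dot\theta=Y(\theta)$ has a nonconstant periodic orbit. Its trajectories from $\mathcal T$ stay in $\mathcal T$ and do not converge.*
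2. *Let $\theta_0\in\mathcal T$ and $\theta_{n+1}=\theta_n+\eta_n(Y(\theta_n)+\zeta_n)$, where the $\zeta_n$ are martingale differences with $|\zeta_n|\le\sigma$. There are absolute constants $\eta_0,C>0$ such that, if $0<\eta_n\le\eta_0$ and $\sum\eta_n=\infty$, the iterates are bounded and do not converge with probability at least $1-C\sum\sigma^2\eta_n^2$.*

*Proof.* Call a velocity $V$ *admissible* at $\theta\in\mathcal T$ if $|V-X_0(\theta)|\le1/4$. Its component along $x/|x|$ is at least $1/8$ when $|x|=1/2$, and at most $-13/8$ when $|x|=3/2$. Its component along $\xi$ is at most $-3/4$ when $|\xi|=1$. Its angular velocity in the $x$-plane is at least $1/2$ throughout $\mathcal T$.

Hence $\mathcal T$ is forward invariant under the flow, and the polar angle tends to infinity. The return map after one full turn is a continuous self-map of the compact convex set $\mathcal T\cap\{x_2=0,\ x_1>0\}$. By Brouwer's theorem it has a fixed point. This proves part 1.

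The boundary inequalities are strict, and the set of admissible pairs $(\theta,V)$ is compact. So there is $\eta_0>0$ such that every admissible step $\theta+\eta V$ with $0<\eta\le\eta_0$ stays in $\mathcal T$ and increases the angle by an amount in $[\eta/4,1]$.

Choose $\delta\in(0,1/4]$ such that $|X_0(\theta+u)-X_0(\theta)|\le1/8$ for $\theta\in\mathcal T$ and $|u|\le\delta$. Put $M_n=\sum_{i<n}\eta_i\zeta_i$. By Doob's inequality, $\sup_n|M_n|\le\delta$ with probability at least $1-\delta^{-2}\sum\sigma^2\eta_n^2$. The points $\tilde\theta_n=\theta_n-M_n$ satisfy
$$\tilde\theta_{n+1}=\tilde\theta_n+\eta_nY(\tilde\theta_n+M_n).$$
On the event just described, induction shows that every step is admissible. Thus $\tilde\theta_n$ stays in $\mathcal T$ and makes infinitely many turns. Since $|\theta_n-\tilde\theta_n|\le1/4$, the iterates $\theta_n$ are bounded, keep $|x|\ge1/4$, and also make infinitely many turns. They cannot converge. ∎

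### Proof of Theorem 3.2

**(b)⇒(a).** Put $\psi_y=\Phi-z_y$. Then $\nabla f_y(\psi_y)=w_y(\pi-e_y)=F_y$. The chain rule and linearity in $q$ give (4).

**(a)⇒(b): the controller.** Apply (a) to the model $z=\theta$ with one-hot targets. This gives smooth functions $\ell_y$ with $F_y=\nabla\ell_y$. We impose the classical compatibility condition for an integrating factor on all labels at once.

Fix $z$, and let $\Omega_{ij}=\partial_i\pi_j-\partial_j\pi_i$. This matrix does not depend on $y$. Put $u^y=\pi-e_y$ and $a^y=\nabla\log w_y$. The symmetry $\partial_i(w_yu^y_j)=\partial_j(w_yu^y_i)$ reads
$$\Omega=u^y(a^y)^\top-a^y(u^y)^\top\qquad\text{for every }y .$$
Suppose $\Omega\ne0$. Then $u^y$ and $a^y$ are linearly independent, and they span the range of $\Omega$. This two-dimensional range contains every $u^y$, hence every difference $e_y-e_k$. These differences span a space of dimension $K-1\ge3$, a contradiction. So $\Omega\equiv0$, and $\pi=\nabla\Phi$ by the Poincaré lemma.

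**(a)⇒(b): the weights.** Now $\nabla\ell_y=w_y\nabla\psi_y$. Both gradients have coordinate sum zero, so both functions are invariant under common shifts of the logits. We may therefore restrict them to $\{z_y=0\}\cong\mathbb R^{K-1}$. There all partial derivatives $\pi_j$ of $\psi_y$ are positive. Each level set of $\psi_y$ is thus a smooth hypersurface, on which $\ell_y$ is locally constant.

These level sets are connected. Let $\psi_y(u)=\psi_y(u')=c$, and choose $u^-$ and $u^+$ strictly below and strictly above both points in every coordinate. For $\lambda\in[0,1]$, consider the broken line
$$u^-\ \to\ (1-\lambda)u+\lambda u'\ \to\ u^+ .$$
Along it, $\psi_y$ increases strictly from a value below $c$ to a value above $c$. The line therefore meets the level set exactly once. By uniqueness and compactness, the meeting point is continuous in $\lambda$, and it moves from $u$ to $u'$.

Hence $\ell_y=f_y(\psi_y)$ for a function $f_y$ on the range of $\psi_y$, an open interval. Since $\nabla\psi_y\ne0$, the function $f_y$ is smooth, and differentiation gives $w_y=f_y'(\psi_y)$.

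**(a)⇔(c).** A gradient flow has no nonconstant periodic orbit, because its potential decreases strictly along nonconstant trajectories. Conversely, suppose (a) fails and the weights are bounded. Then (2) is a rule that is not conservative. By Theorem 3.5, whose proof below is independent of this one, some $Y=-cG_{\mathcal D}$ satisfies the hypothesis of Lemma A.3 with $m=0$. So (c) fails.

**The case $K=3$.** We show that every controller admits positive weights, not necessarily bounded, that satisfy (a). Let $\{y,j,k\}=\{1,2,3\}$, $s=z_j+z_k-2z_y$ and $t=z_j-z_k$. Then
$$\langle\pi-e_y,dz\rangle=\tfrac12(\pi_j+\pi_k)(ds-\mu\,dt),\qquad\mu=\frac{\pi_k-\pi_j}{\pi_j+\pi_k}\in(-1,1).$$
The equation $ds/dt=\mu(s,t)$ has global solutions. Let $\ell_y(s,t)$ be the value at time $0$ of the solution through $(s,t)$. By smooth dependence on initial data, $\ell_y$ is smooth, $\partial_s\ell_y>0$, and $d\ell_y=\partial_s\ell_y\,(ds-\mu\,dt)$. The weight $w_y=2\partial_s\ell_y/(\pi_j+\pi_k)$ therefore gives $F_y=\nabla\ell_y$.

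This applies to $\pi=(p_2,p_3,p_1)$, which is not a gradient because $\partial_2\pi_1>0>\partial_1\pi_2$. ∎

### Proof of Corollary 3.3

By Theorem 3.2, suitable weights exist if and only if $\pi$ is a gradient. Put
$$r(s)=\frac{s\rho'(s)}{\rho(s)},\quad\tau(s)=\frac{s}{\rho(s)},\quad Z=\sum_j\rho(p_j),$$
and write $r_j=r(p_j)$, $\bar r=\sum_j\pi_jr_j$ and $t_j=p_j/\pi_j=Z\tau(p_j)$. From $\partial_k\log\rho(p_j)=r_j(\delta_{jk}-p_k)$ we get, for $j\neq k$,
$$\partial_k\pi_j=-\pi_j\pi_k\big(r_k+t_k(r_j-\bar r)\big).$$
If $\pi$ is a gradient, symmetry gives $(r_j-\bar r)(t_k-1)=(r_k-\bar r)(t_j-1)$. So the points $(\tau(p_j),r(p_j))$ are collinear.

Since $K\ge4$, any three numbers in $(0,1/3)$ occur as $p_1,p_2,p_3$. The curve $(\tau,r)$ on $(0,1/3)$ therefore lies in a line. Either $\tau$ is constant there, so that $\rho=cs$, or $r=\alpha+\alpha'\tau$ for constants $\alpha,\alpha'$. In both cases $\rho$ satisfies an equation
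$$s\rho'(s)=\alpha\rho(s)+\alpha's,\tag{5}$$
which extends to $(0,1)$ by analyticity. The solutions of these equations are exactly the listed functions.

Conversely, (5) gives
$$\nabla_zZ=\sum_jp_j\rho'(p_j)(e_j-p)=\alpha Z(\pi-p).$$
For $\alpha\ne0$, it follows that $\pi=\nabla\Phi$ with $\Phi=\log\sum_je^{z_j}+\alpha^{-1}\log Z$, and (4) gives the stated loss. For $\alpha=0$, the sum $Z=c+KC$ is constant, and $\Phi=Z^{-1}\big(c\log\sum_je^{z_j}+C\sum_jz_j\big)$ works. ∎

### Proof of Theorem 3.5

**Necessity.** For a conservative rule, every field in $\mathcal C$ has a symmetric Jacobian. As $d\ge2$, this gives $\mathcal C\neq\mathcal X$. A log-linear example has a field with Jacobian $A^\top DF_yA$. If the rule is not indefinite, all these quadratic forms have a common weak sign, so one of the fields $\pm\theta$ lies outside $\mathcal C$.

For sufficiency, assume that the rule is not conservative. In the log-linear case, assume also that it is indefinite.

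**Step 1: $\mathcal S$ contains all gradient fields.** Call $\phi(s)=\langle v,F_y(b+sv)\rangle$ a *profile*. Profiles are bounded and smooth. The example $z=b+(s+h\langle a,\theta\rangle)v$ with target $y$ has field $h\phi(s+h\langle a,\theta\rangle)a$.

Some profile is nonconstant. Otherwise, for each $y$, the map $\tilde F=F_y-F_y(0)$ satisfies $\langle\tilde F(z)-\tilde F(z'),z-z'\rangle=0$ for all $z,z'$. Taking $z'=0$ gives $\langle\tilde F(z),z\rangle=0$, and then expanding gives
$$\langle\tilde F(z),z'\rangle=-\langle z,\tilde F(z')\rangle .$$
The left side is bounded in $z$ and the right side is linear in $z$. So $\tilde F=0$, and the rule is constant and hence conservative, a contradiction.

Let $\mathcal P$ be the family of nonconstant profiles. For an indefinite rule, their derivatives take both signs. In the quadratic case, use instead the example $z=b+\frac\varepsilon2\langle a,\theta\rangle^2v$ with $v=\pm F_y(b)\ne0$. Dividing its field by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $\pm|F_y(b)|^2\langle a,\theta\rangle a\in\mathcal C$.

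In either case, Lemma A.2 gives $\langle a,\theta\rangle^ka\in\mathcal S$ for all $a$ and $k$. Thus $\mathcal S$ contains the gradients of all polynomials and, being closed, of all smooth functions.

**Step 2: a curl that is not a polynomial.** Some $F=F_y$ has a nonsymmetric Jacobian at some point $b_0$. So for some $K\times2$ matrix $E$, the bounded planar field $\Gamma(u)=E^\top F(b_0+Eu)$ has curl $\kappa=\partial_1\Gamma_2-\partial_2\Gamma_1\not\equiv0$.

Suppose $\kappa$ were a polynomial. Then some partial derivative of $\kappa$, of order $n\ge0$, would be a constant $c\ne0$. Integrate it against $\chi(u/L)$, where $\chi$ is smooth and compactly supported with integral one. The result is $cL^2$. Moving all $n+1$ derivatives from $\Gamma$ to the test function shows that it is also $O(L^{1-n})$. This is impossible as $L\to\infty$.

By polarization, for each $k\ge1$ there are therefore $u\in\mathbb R^2$ and $\nu\in\mathbb R^2\setminus\{0\}$ with
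$$\partial_\nu^{k-1}\kappa(u)\ne0.\tag{6}$$

**Step 3: $\mathcal S$ contains all polynomial fields.** Fix $k\ge1$ and take $u,\nu$ as in (6). Choose $\nu'$ with $\det(\nu,\nu')=1$, and put $b=b_0+Eu$, $v=E\nu$, $v'=E\nu'$. For arbitrary $a,a'\in\mathbb R^d$, write $s=\langle a,\theta\rangle$ and $s'=\langle a',\theta\rangle$.

For $t\in\mathbb R$, the log-linear example $z=b+sv+ts'v'$ has field
$$U_t=\langle v,F(z)\rangle a+t\langle v',F(z)\rangle a'\in\mathcal C .$$
The field $U_0$ is a gradient, so it lies in $\mathcal S$. Hence $(U_t-U_0)/|t|\in\mathcal C$. Letting $t\to0$ from both sides gives
$$s'\langle v,DF(b+sv)v'\rangle a+\langle v',F(b+sv)\rangle a'\in\mathcal S .$$
Let $Q(s)=\int_0^s\langle v,DF(b+\lambda v)v'\rangle\,d\lambda$, and subtract the gradient $\nabla_\theta(s'Q(s))=s'Q'(s)a+Q(s)a'$. We obtain
$$R(\langle a,\theta\rangle)\,a'\in\mathcal S,\qquad R(s)=\langle v',F(b+sv)\rangle-Q(s).$$
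The function $R$ does not depend on $a$ or $a'$, and
$$R'(s)=\langle v',DF(b+sv)v\rangle-\langle v,DF(b+sv)v'\rangle=\kappa(u+s\nu).$$
Replace $a$ by $ha$ and differentiate $k$ times at $h=0$. Difference quotients stay in the closed subspace $\mathcal S$, so $R^{(k)}(0)\langle a,\theta\rangle^ka'\in\mathcal S$. By (6), $R^{(k)}(0)\ne0$.

These fields and the constant fields span all polynomial fields. Therefore $\mathcal S=\mathcal X$. ∎

### Proof of Corollary 4.1

We check the hypotheses of Theorem 3.5.

*Boundedness.* The DEFT weight is at most one. For TOFU, $-s\log s\le1-s$ gives $0<g(s)\le(1+\gamma)(1-s)^\gamma$.

*Nonzero curl.* For distinct $y,j,k$, direct differentiation gives
$$\partial_k(F_y)_j-\partial_j(F_y)_k=\begin{cases}p_y\,g'(p_y)\,(p_jp^\beta_k-p_kp^\beta_j)&\text{for TOFU},\\ 2w_y\,p_jp_k\,(p_k-p_j)\log p_y&\text{for DEFT}.\end{cases}\tag{7}$$
The function $g$ is nonconstant, since $g(0^+)=1$ and $g(1^-)=0$. Since $\beta\neq1$, we have $p_jp_k^\beta\ne p_kp_j^\beta$ whenever $p_j\ne p_k$. So both expressions are nonzero somewhere. Both change sign when $z_j$ and $z_k$ are exchanged.

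*Indefiniteness.* This part holds for every $K\ge2$. Along $z=se_y$, consider the profile
$$\phi(s)=\langle e_y,F_y(se_y)\rangle=-w_y(1-\pi_y).$$
It is negative and tends to $0$ as $s\to+\infty$. For DEFT, it also tends to $0$ as $s\to-\infty$, because $\|p\|_2^2\ge1/K$. For TOFU, as $s\to-\infty$ we have $p_y^\beta=O(p_y)$, and so
$$\phi(s)=-1-\gamma p_y|\log p_y|+O(p_y).$$
Thus $\phi$ tends to $-1$ from below. In both cases $\phi'$ takes both signs. ∎

### Proof of Theorem 4.2

Let $\mathcal C$ and $\mathcal S$ refer to linear heads on $H$. A single example has field $hF_y(b+h\theta)$.

Let $T$ be a set of at least two tokens containing $y$, and send $b_j\to-\infty$ for all $j\notin T$. Then $p$ and $p^\beta$ converge to their versions for the vocabulary $T$, uniformly on compact sets together with all derivatives. The limit of $p_y$ lies in $(0,1)$. Hence $\mathcal C$ contains $hF^T_y(b+h\theta)$, where $F^T_y$ is the same rule on the vocabulary $T$, padded with zeros.

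**Two tokens.** Take $T=\{i,j\}$, $y=i$ and $a=e_i-e_j$. Then $F^T_i(z)=\phi(z_i-z_j)a$, where $\phi$ is the profile from the previous proof with $K=2$. Its derivative takes both signs, so Lemma A.2 gives
$$(\theta_i-\theta_j)^k(e_i-e_j)\in\mathcal S\qquad(i\ne j,\ k\ge0).\tag{8}$$
For $k=0$, these fields span the constant fields on $H$. For $k=1$, they span the symmetric linear maps of $H$, because a symmetric matrix $M$ with zero row sums equals $-\sum_{i<j}M_{ij}(e_i-e_j)(e_i-e_j)^\top$.

Let $P\subseteq H$ be the plane of vectors supported on $\{1,2,3\}$. Write $\theta=(x,\xi)$ with $x\in P$ and $\xi\in H\cap P^\perp$. Then
$$\sum_{1\le i<j\le3}(\theta_i-\theta_j)^4=\tfrac92|x|^4 .$$
Taking gradients and using (8) with $k=3$ gives $(|x|^2x,0)\in\mathcal S$.

**Three tokens.** Take $T=\{1,2,3\}$ and $y=1$. Since constant fields lie in $\mathcal S$, the cone contains $h^{-1}\big(F_1^T(b+h\theta)-F_1^T(b)\big)$ for $h>0$. It therefore contains the limit $B\theta$, where $B=DF_1^T(b)$.

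The matrix $B$ is supported on $T\times T$ and has zero row and column sums. Its symmetric part gives a field in $\mathcal S$, which we subtract. What remains is $(\omega Jx,0)\in\mathcal C$, where $\omega$ is a fixed nonzero multiple of $B_{23}-B_{32}$. By (7), $\omega$ takes both signs as $b$ varies. Thus $(Jx,0)\in\mathcal S$.

**The dataset.** Together these facts give $X_0\in\mathcal S$. Choose a dataset and $c>0$ with $|cG_{\mathcal D}+X_0|\le1/16$ on $\{|\theta|\le3\}$. Repeat this dataset many times, and append the $K$ examples with $b=0$, $h=1$ and $y=1,\dots,K$. With enough repetitions, the error is at most $1/8$.

Apply Lemma A.3 to $Y=-cG_{\mathcal D}$, with $U$ the interior of $\mathcal T$ and with step sizes divided by $c$. The fields of the finitely many examples are bounded, so the sampling noise is a bounded martingale difference sequence. For gradient descent it is zero. This proves parts 1 and 2.

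By (4), the GEM flow on this dataset is the gradient flow of an average of nonnegative convex functions $-\beta\log p_y^\beta$. On $H$, the appended terms sum to $K\beta\log\sum_je^{\theta_j/\beta}$, which is strictly convex and coercive there. The average is therefore strictly convex and coercive, and its gradient flow converges to its unique minimizer. This proves part 3. ∎
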